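# Private SGDA for Nonsmooth Minimax Problems: The Optimal Strong Gap and a Single Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) showed that differentially private stochastic gradient descent ascent (DP-SGDA) attains the optimal rate for nonsmooth convex-concave problems in the weak primal-dual risk. Later work reached the strong primal-dual risk, at the price of logarithmic factors and a superlinear number of subgradients. In this paper, we give two improvements. For general convex-concave losses, we prove that DP-SGDA with one hidden offset per example has strong risk $O\big(1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon)\big)$, with no additional logarithm. For nonsmooth losses with bilinear coupling, we attain this rate up to logarithmic factors in one pass, with $n$ subgradient evaluations, in every dimension. The second class contains all Lipschitz convex minimization problems. Up to a factor $\log^{3/2}n$ in the privacy term, this answers the open question of whether nonsmooth private stochastic convex optimization can be solved with a linear number of subgradients.

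## 1 Introduction

Many learning tasks, including constrained, robust and fair learning, are games between a primal variable $w$ and a dual variable $v$. They take the form
$$\min_{w\in\mathcal W}\max_{v\in\mathcal V}\ \big\{F(w,v):=\mathbb E_{z\sim\mathcal D}[f(w,v;z)]\big\},$$
where $\mathcal W\subset\mathbb R^{d_1}$ and $\mathcal V\subset\mathbb R^{d_2}$ are compact and convex. The distribution $\mathcal D$ is seen only through an i.i.d. sample $S=\{z_1,\dots,z_n\}$. When the sample is sensitive, the solution must be computed under differential privacy (DP).

Write $d=d_1+d_2$, $\mathsf s=1/\sqrt n$ and $\mathsf p=\sqrt{d\log(3/\delta)}/(n\epsilon)$. The main theorem of Yang et al. (2022) bounds the weak primal-dual (PD) risk of DP-SGDA by $O(\mathsf s+\mathsf p)$ without smoothness. The weak risk can vanish while the output is far from an equilibrium. Bassily et al. (2023) showed this, and bounded the strong risk by $\mathsf s+\mathsf p$ up to logarithmic factors.

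Two questions remained. Is the exact rate attainable for the strong risk? And can nonsmooth problems be solved privately with about $n$ subgradients, as they can without privacy? The second has been posed repeatedly even for minimization (Bassily et al., 2020; Asi et al., 2021; Kulkarni et al., 2021; Carmon et al., 2023). Table 1 compares our results with earlier ones.

| Algorithm | Assumption | Measure | Expected rate | Subgradients |
|---|---|---|---|---|
| Yang et al. (2022) | C-C | weak PD | $\mathsf s+\mathsf p$ | $O(n^{5/2})$ |
| Bassily et al. (2023) | C-C | strong PD | $\mathsf s\log^{3/2}n+\mathsf p\log^2n$ | $O(n^{3/2})$ |
| Carmon et al. (2023) | Min | excess risk | $\mathsf s+\mathsf p\log n\log^{3/2}(n/\delta)$ | $\tilde O(n^{4/3})$ |
| **Algorithm 1** | C-C | strong PD | $\mathsf s+\mathsf p$ | $n^2$ (expected) |
| **Algorithm 2** | BC | strong PD | $\mathsf s\log^{1/2}n+\mathsf p\log^{3/2}n$ | $n$ |
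| **Algorithm 2** | Min | excess risk | $\mathsf s+\mathsf p\log^{3/2}n$ | $n$ |

*Table 1: Results for nonsmooth Lipschitz losses. C-C is convex-concave, BC is bilinearly coupled, and Min is convex minimization. Subgradient counts are for the worst dimension and constant $\epsilon$.*

Our contributions are the following.

- For all Lipschitz convex-concave losses, we obtain strong PD risk $O(\mathsf s+\mathsf p)$. This upgrades the main theorem of Yang et al. from the weak risk to the strong risk and removes all extra logarithms from the bound of Bassily et al. (2023).
- For nonsmooth bilinearly coupled losses, and so for all Lipschitz convex minimization, we give a nearly optimal private algorithm that reads each example once. The analysis controls the privacy noise by a volume-preservation argument and needs neither smoothing nor stability.

### 1.1 Motivating Examples

**Constrained nonsmooth learning.** Minimizing a nonsmooth risk $\mathbb E[\varphi(w;z)]$ under linear constraints $\mathbb E[B(z)w-c(z)]\le0$ leads to the Lagrangian $\varphi(w;z)+\langle v,B(z)w-c(z)\rangle$. With bounded multipliers, this is a bilinearly coupled problem.

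**Worst-group risk.** Minimizing the largest of several convex risks gives $f(w,v;z)=\sum_k v_k\varphi_k(w;z)$, with $v$ in a simplex. The coupling is not bilinear, and Algorithm 1 applies.

### 1.2 Related Work

**Private minimax optimization.** Optimal or nearly optimal weak risk was obtained by Boob and Guzmán (2021), Yang et al. (2022) and L. Zhang et al. (2022). The best strong-risk bounds we know use recursive regularization (Bassily et al., 2023, 2024). They run in nearly linear time when the loss is smooth.

**Stability and generalization.** Our stability recursion follows Bassily et al. (2020) and Lei et al. (2021). Stability controls the weak risk directly, but the known conversion to stronger measures loses a square root (Ozdaglar et al., 2022). We avoid this loss by a second-moment argument related to that of Feldman and Vondrák (2018).

**Private convex minimization.** Linear or nearly linear complexity is known for smooth losses (Feldman et al., 2020) and generalized linear losses (Bassily et al., 2021). For general nonsmooth losses, Asi et al. (2021) and Kulkarni et al. (2021) gave subquadratic methods with the exact rate. The method of Carmon et al. (2023) is nearly linear when $n\gtrsim d^2/\epsilon^3$. Remark 4 discusses a lower bound stated by Menart and Nikolov (2025).

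**Correlated noise and averaging.** Algorithm 2 uses tree aggregation (Dwork et al., 2010; Chan et al., 2011), whose usual nonsmooth analysis gives only $\tilde O(d^{1/4}/\sqrt{n\epsilon})$ (Kairouz et al., 2021). It also uses the anytime averaging of Cutkosky (2019). The closest earlier algorithm is that of Q. Zhang et al. (2022), who combine these two tools but rely on smoothness to make gradient differences small. Evaluating the bilinear term at the unaveraged point follows Chen et al. (2014). Online learning with multiscale features of time appears in Z. Zhang et al. (2023). The change of variables in Lemma 6 adapts the one behind the equality of Jarzynski (1997).

## 2 Problem Formulation

### 2.1 Assumptions and Notations

Let $x=(w,v)$ and $\mathcal X=\mathcal W\times\mathcal V$, and suppose the Euclidean norm satisfies $\|x\|\le D$ on $\mathcal X$. Let $\Pi$ be the projection onto $\mathcal X$ and $\rho(x)=\|x-\Pi x\|$. The symbol $\nabla$ denotes a fixed measurable choice of sub- or supergradient. In particular, $\nabla\rho(x)=(x-\Pi x)/\rho(x)$ outside $\mathcal X$ and $\nabla\rho=0$ on $\mathcal X$.

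Throughout, $n\ge2$, $\epsilon,\delta\in(0,1)$, $\ell=\log(3/\delta)$ and $\alpha=\mathsf s+\mathsf p$. We assume $\alpha\le1$, since otherwise any fixed point of $\mathcal X$ attains the claimed rates.

**Assumption A1.** For every $z$, the function $f(\cdot,\cdot;z)$ is convex-concave on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, and $g(x;z)=(\nabla_wf,-\nabla_vf)$ satisfies $\|g(x;z)\|\le G$.

**Assumption A2.** The loss is $f(w,v;z)=\varphi(w;z)+\langle v,B(z)w\rangle-\psi(v;z)$. For every $z$, the function $\chi(x;z)=\varphi(w;z)+\psi(v;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $\|B(z)\|_{\rm op}\le H$ with $HD\le G$.

Under A2 we write $J(z)x=(B(z)^\top v,-B(z)w)$, which is a skew-symmetric map. Minimization is the case $d_2=0$, $H=0$.

**Remark 1.** Both algorithms query points outside $\mathcal X$, as methods based on Gaussian smoothing do. Suppose $f$ is given only on $\mathcal X$, where it is convex-concave with Lipschitz constants $G_w$ and $G_v$. Then
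$$\min_{w'\in\mathcal W}\max_{v'\in\mathcal V}\{f(w',v';z)+G_w\|w-w'\|-G_v\|v-v'\|\}$$
extends $f$ and satisfies A1 with $G^2=G_w^2+G_v^2$. Hence the rate in Theorem 2 holds under exactly the assumptions of Yang et al. The functions $\varphi$ and $\psi$ extend in the same way. Subgradient counts then refer to the extension.

### 2.2 The Algorithms

An algorithm $A$ is $(\epsilon,\delta)$-DP if $\mathbb P[A(S)\in O]\le e^\epsilon\,\mathbb P[A(S')\in O]+\delta$ for every event $O$ and all $S,S'$ that differ in one example.

The first algorithm evaluates each example at the current iterate shifted by that example's own past contribution. The shifts are never released.

> **Algorithm 1: DP-SGDA with offsets.**
>
> **Inputs:** $S,\eta,\sigma$. Set $T=n^2$, fix $x_1\in\mathcal X$, and let $a_{i,1}=0$ for all $i$.
>
> For $t=1,\dots,T$:
> 1. Draw independent $I_{i,t}\sim\mathrm{Bernoulli}(1/n)$ for $i=1,\dots,n$, and $\xi_t\sim\mathcal N(0,\sigma^2\mathbf I)$.
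> 2. Set $g_{i,t}=I_{i,t}\,g(x_t+a_{i,t};z_i)$ and $\hat g_t=\sum_ig_{i,t}$.
> 3. Set $x_{t+1}=\Pi(x_t-\eta(\hat g_t+\xi_t))$ and $a_{i,t+1}=a_{i,t}-\eta g_{i,t}$.
>
> **Output:** $\bar x=\frac1T\sum_{t=1}^Tx_t$.

For the second algorithm, take a complete binary tree of depth $L=\lceil\log_2n\rceil$ and number its leaves from left to right. Define a vector $e_t$ indexed by the nodes $\nu$. It equals $1$ at the root, $L^{-1/2}$ at the other $L$ nodes on the path to leaf $t$, and $0$ elsewhere. Thus $\|e_t\|^2=2$. Let $\mathrm{clip}_R$ be the projection onto the centered ball of radius $R$.

> **Algorithm 2: Single-pass DP-SGDA.**
>
> **Inputs:** $S,\eta,\sigma,R$. Draw $x_0\in\mathbb R^d$, and $\theta_{0,\nu}\in\mathbb R^d$ for every node $\nu$, independently from $\mathcal N(0,\sigma^2\mathbf I)$.
>
> For $t=1,\dots,n$:
> 1. Set $y_t=\sum_\nu e_t(\nu)\theta_{t-1,\nu}$ and $x_t=(t\,x_{t-1}+y_t)/(t+1)$.
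> 2. Set $g_t=\nabla\chi(x_t;z_t)+2G\nabla\rho(x_t)+J(z_t)\,\mathrm{clip}_R(y_t)$.
> 3. Set $\theta_{t,\nu}=\theta_{t-1,\nu}-\eta\,e_t(\nu)g_t$ for every $\nu$.
>
> **Output:** $\Pi x_n$.

Here $\|g_t\|\le\Gamma:=3G+HR$. The node vectors can be drawn when first needed and dropped after their last use. Each step then costs one subgradient, one product with $J(z_t)$, one projection and $O(d\log n)$ further operations.

### 2.3 Measures of Utility

For $x=(w,v)$ and $u=(w',v')$, define
$$Q(x,u;z)=f(w,v';z)-f(w',v;z),\qquad Q(x,u)=\mathbb E_zQ(x,u;z),\qquad \mathrm{Gap}(x)=\max_{u\in\mathcal X}Q(x,u).$$
The *weak PD risk* of an algorithm is $\triangle^w=\max_{u\in\mathcal X}\mathbb E\,Q(A(S),u)$. Its *strong PD risk* is $\triangle^s=\mathbb E\,\mathrm{Gap}(A(S))$.

The strong risk dominates both the weak risk and the excess primal risk. For minimization it equals the excess population risk. Under either assumption, $0\le\mathrm{Gap}\le4GD$ on $\mathcal X$.

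## 3 Main Results

We begin with the privacy guarantees, which are proved in Appendix A. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.** *There is an absolute constant $c_0$ such that:*

*a) Under A1, Algorithm 1 with $\sigma=c_0G\sqrt\ell/\epsilon$ is $(\epsilon,\delta)$-DP.*

*b) Under A2, Algorithm 2 with $\sigma=6\eta L\Gamma\sqrt\ell/\epsilon$ is $(\epsilon,\delta)$-DP.*

### 3.1 Convex-Concave Case

**Theorem 2.** *Assume A1. Take $\sigma$ as in Theorem 1 and $\eta=D/(G\alpha n^2)$. Then Algorithm 1 evaluates $n^2$ subgradients in expectation and satisfies*
$$\triangle^s=O\Big(GD\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(3/\delta)}}{n\epsilon}\Big)\Big).$$

The proof is in Appendix B. The difficulty with the strong risk is that the maximizing $u$ depends on $S$, so we must control the norm of an averaged subgradient error. Subgradients of nonsmooth losses can be unstable even when the iterates are stable. However, Algorithm 1 is SGDA in the joint variable $(x,a_1,\dots,a_n)$, so the offsets are stable too. Since $a_i$ records the sum of the subgradients of example $i$, this gives the control we need.

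**Remark 2.** Minimization is a special case, so the rate matches the known lower bounds in their range of parameters (Bassily et al., 2014, 2019; see Steinke and Ullman, 2016, for the dependence on $\delta$). The stepsize and the number of iterations have the same order as in the nonsmooth result of Yang et al. Compared with Bassily et al. (2023), the rate is better but more subgradients are used.

### 3.2 Bilinearly Coupled Case

For $\beta\in(0,1/2]$, let $\Lambda=\log(6/\beta)$ and
$$\alpha_\beta=\sqrt{\frac\Lambda n}+\frac{L\sqrt{\ell\,(d\log n+\Lambda)}}{n\epsilon}.$$

**Theorem 3.** *Assume A2. Take $R=2C_0D$ for a sufficiently large absolute constant $C_0$, $\eta=D/(6\Gamma n\alpha_\beta)$, and $\sigma$ as in Theorem 1. Algorithm 2 evaluates $n$ subgradients and satisfies the following.*

*a) With probability at least $1-\beta$, $\mathrm{Gap}(\Pi x_n)=O(GD\alpha_\beta)$. The choice $\beta=1/n$ gives*
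$$\triangle^s=O\Big(GD\Big(\sqrt{\frac{\log n}{n}}+\frac{\log^{3/2}n\,\sqrt{d\log(3/\delta)}}{n\epsilon}\Big)\Big).$$

*b) If $H=0$, and in particular for Lipschitz convex minimization, the choice $\beta=1/2$ gives*
$$\triangle^s=O\Big(GD\Big(\frac1{\sqrt n}+\frac{\log^{3/2}n\,\sqrt{d\log(3/\delta)}}{n\epsilon}\Big)\Big).$$

The proof is in Appendix C. Averaging reduces the gap to the regret of the sequence $y_t$, and the privacy noise enters this regret through $\|\theta_0\|^2-\|\theta_n\|^2$. The first term is of order $nd\sigma^2$, so the second cannot be dropped.

The key fact is that, without clipping, the updates never shrink Lebesgue measure in the variables $((t+1)x_t,\theta_t)$. This holds however discontinuous the subgradients are. The Gaussian vector $\theta$ can therefore contract only as much as the other $d$ coordinates expand. As a result, $\|\theta_0\|^2-\|\theta_n\|^2$ is at most of order $\sigma^2d\log n$.

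**Remark 3.** When $d\,\ell\log^3n\lesssim n\epsilon^2$, part b) gives the optimal non-private rate $GD/\sqrt n$ with the same number of subgradients as non-private SGD. For $d\asymp n$ and constant $\epsilon$, the previous counts for nearly optimal rates were $\tilde O(n^{4/3})$ for minimization and $O(n^{3/2})$ for minimax problems.

**Remark 4.** The preprint of Menart and Nikolov (2025) states a lower bound of $\Omega(\min\{\sqrt d/\tau^2,\ d/\log(1/\tau)\})$ queries for accuracy $\tau$, for methods that see only private messages about minibatches. For $d\le n$ this is consistent with Theorem 3. For $d$ polynomially larger than $n$, the two appear to conflict. Their minibatches may contain different query points, and Algorithm 2 can be simulated in that model with $O(n\log n)$ queries.

We believe the lower bound needs a further restriction on the model. The instance in their overview is $\max\{\max_k|\langle w,X_k\rangle-\tau|,\|\Pi_Vw\|\}$. One noisy average of subgradients at random points near the origin estimates $\sum_kX_k$. A few more noisy steps remove the error lying in $V$, without any single $X_k$ being learned. This explanation is informal, and none of our proofs uses it.

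## 4 Conclusion

We showed that the optimal weak-risk rate of DP-SGDA is also attainable for the strong risk, with no logarithmic loss. We also showed that one pass gives nearly optimal rates for nonsmooth bilinearly coupled problems, including all Lipschitz convex minimization. We have not obtained nearly linear complexity for general nonsmooth couplings, and we do not know whether the factor $\log^{3/2}n$ can be removed in one pass.

# Appendix

## A Proof of Theorem 1

Part a) follows the moments accountant of Abadi et al. (2016). We give the full argument because the offsets are a hidden state.

**Lemma 1.** *Let $\lambda=4\ell/\epsilon$, $\kappa\in\{1+\lambda,-\lambda\}$ and $0\le\mu\le\epsilon/(12\sqrt\ell)$. Let $N\sim\mathcal N(0,1)$, $X=\mu N-\mu^2/2$ and $Y=e^X-1$. For an absolute constant $K$,*
$$\mathbb E(1+Y/n)^\kappa\le1+K\lambda^2\mu^2/n^2.$$

*Proof.* Assume $\mu>0$. We have $\lambda\ge4$, so $\kappa(\kappa-1)/2\le\lambda^2$ and $|\kappa-2|\le3\lambda/2$. Taylor's theorem gives
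$$(1+Y/n)^\kappa\le1+\kappa Y/n+\lambda^2U/n^2,\qquad U=Y^2\max\{1,(1+Y/n)^{\kappa-2}\}.$$
Since $\mathbb EY=0$, it suffices to show $\mathbb EU=O(\mu^2)$.

On $\{X\le1\}$ we have $|Y|\le2|X|$ and $|\log(1+Y/n)|\le2|X|/n$. For $X<0$, the latter follows from concavity of the logarithm. Also $|X|\le\mu(|N|+1)$, and $3\lambda\mu/n\le\sqrt\ell/n\le1$ because $\alpha\le1$. Hence on this event $U\le4\mu^2(|N|+1)^2e^{|N|+1}$, and the right side has mean $O(\mu^2)$.

On $\{X>1\}$, since $\mu^{-2}\ge4(1+\lambda)$,
$$U\le e^{(1+\lambda)X}\le\exp\big(1+\lambda+\mu^{-2}(X-1)\big).$$
The right side has mean at most $\exp(1+\lambda-\mu^{-2}/2)\le\exp(-\mu^{-2}/4)\le4\mu^2$. ∎

*Proof of Theorem 1 a).* Take $c_0=\max\{12,4\sqrt K\}$. Let $S,S'$ differ at index $j$, and condition on all $I_{i,t}$ with $i\ne j$. The output is a function of the transcript $o_t=\hat g_t+\xi_t$, $t\le T$. Let $P$ and $P'$ be the laws of the transcript under $S$ and $S'$. Let $P_0$ be its law when every $I_{j,t}$ is set to zero, which is the same for both datasets.

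The past $o_{<t}$ determines $x_t$ and all $a_{i,t}$ with $i\ne j$. It therefore determines $m_t=\sum_{i\ne j}g_{i,t}$, by the same function in all three cases. Given the past, $o_t\sim\mathcal N(m_t,\sigma^2\mathbf I)$ under $P_0$.

Under $P$, the coin $I_{j,t}$ is independent of the past and of $\gamma=g(x_t+a_{j,t};z_j)$. The conditional likelihood ratio of $o_t$ is thus
$$\mathbb E_\gamma\Big[1+\frac1n\Big(\exp\Big(\frac{\langle\gamma,o_t-m_t\rangle}{\sigma^2}-\frac{\|\gamma\|^2}{2\sigma^2}\Big)-1\Big)\Big],$$
where $\gamma$ has its conditional law given $o_{<t}$. Apply Jensen's inequality to the convex function $s\mapsto s^\kappa$, and then Lemma 1 with $\mu=\|\gamma\|/\sigma\le G/\sigma$. The conditional $\kappa$-th moment of the ratio under $P_0$ is at most $1+K\lambda^2G^2/(\sigma^2n^2)\le1+\ell/n^2$.

Iterating over the $n^2$ steps gives $\mathbb E_{P_0}(dP/dP_0)^\kappa\le e^\ell$ for both values of $\kappa$. By Markov's inequality, $P(dP/dP_0>e^{\epsilon/2})$ and $P_0(dP_0/dP>e^{\epsilon/2})$ are at most $e^{\ell-\lambda\epsilon/2}=\delta/3$. The same holds for $P'$. Therefore, for every event $O$,
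$$P(O)\le e^{\epsilon/2}P_0(O)+\delta/3\le e^\epsilon P'(O)+(1+e^{1/2})\delta/3\le e^\epsilon P'(O)+\delta.$$
Averaging over the conditioned coins finishes the proof. ∎

*Proof of Theorem 1 b).* Unrolling the updates gives
$$y_t=\sum_\nu e_t(\nu)\theta_{0,\nu}-\eta\sum_{s<t}\langle e_s,e_t\rangle g_s.\tag{1}$$
Let $S,S'$ differ at index $j$. Let $\mathcal B$ be the set of right siblings of nodes on the path to leaf $j$, so $|\mathcal B|\le L$. The path to a leaf $t\le j$ avoids $\mathcal B$. The path to a leaf $t>j$ contains exactly one $\nu\in\mathcal B$, and then
$$\langle e_j,e_t\rangle=\gamma_\nu:=1+(\mathrm{depth}(\nu)-1)/L\le2.$$

Condition on $x_0$ and on $\theta_{0,\nu}$ for $\nu\notin\mathcal B$. This fixes the first $j$ steps, in which the two runs have the same $x_t$, $y_t$ and $g_t$, except for $g_j$. For $\nu\in\mathcal B$, put
$$\tilde\theta_\nu=\theta_{0,\nu}-\eta\sqrt L\,\gamma_\nu g_j.$$
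For $t>j$, formula (1) involves $g_j$ and $(\theta_{0,\nu})_{\nu\in\mathcal B}$ explicitly only through $\tilde\theta$. By induction on $t$, the output is the same function of $\tilde\theta$ under $S$ and $S'$.

The vector $\tilde\theta$ is Gaussian with covariance $\sigma^2\mathbf I$, and its two means differ in norm by at most $\Delta=4\eta L\Gamma$. The Gaussian mechanism is $(\epsilon,\delta)$-DP when $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ (Dwork and Roth, 2014, Theorem A.1). Our $\sigma$ satisfies this, and averaging over the conditioning preserves the guarantee. ∎

## B Proofs for the Convex-Concave Setting in Section 3.1

Under A1, the function $Q(\cdot,u;z)$ is convex and $\sqrt2G$-Lipschitz, and
$$Q(x,u;z)\le\langle g(x;z),x-u\rangle\qquad\text{for all }x,u\in\mathbb R^d.\tag{2}$$
Adding (2) to its copy with $x$ and $u$ exchanged shows that $g(\cdot;z)$ is monotone. We call
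$$\mathrm{Opt}=\max_{u\in\mathcal X}\frac1T\sum_{t=1}^T\langle\hat g_t,x_t-u\rangle$$
the optimization error and $\mathrm{Gap}(\bar x)-\mathrm{Opt}$ the generalization error. Let $N_t=\sum_iI_{i,t}$ and $M_i=\sum_tI_{i,t}$. Then $\mathbb EN_t^2\le2$ and $\mathbb EM_i^2\le2n^2$.

### B.1 Estimation of Optimization Error

**Lemma 2.** $\displaystyle\mathbb E\,\mathrm{Opt}\le\frac{2D^2}{\eta n^2}+\eta G^2+\frac{\eta d\sigma^2}2+\frac{D\sigma\sqrt d}n.$

*Proof.* Non-expansiveness of $\Pi$ and telescoping give, for all $u\in\mathcal X$,
$$\sum_t\langle\hat g_t,x_t-u\rangle\le\frac{2D^2}\eta+\frac\eta2\sum_t\|\hat g_t+\xi_t\|^2-\sum_t\langle\xi_t,x_t\rangle+D\Big\|\sum_t\xi_t\Big\|.$$
The right side does not depend on $u$. Now use $\mathbb E\|\hat g_t+\xi_t\|^2\le2G^2+d\sigma^2$, $\mathbb E\langle\xi_t,x_t\rangle=0$ and $\mathbb E\|\sum_t\xi_t\|\le\sigma\sqrt{dT}$. ∎

### B.2 Estimation of Generalization Error

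A superscript $(j)$ denotes the run in which all $I_{j,t}$ are set to zero and all other randomness is unchanged. In that run $a^{(j)}_{j,t}=0$. Define
$$V_{j,t}^2=\|x_t-x_t^{(j)}\|^2+\sum_i\|a_{i,t}-a_{i,t}^{(j)}\|^2,\qquad V_j=\max_{t\le T+1}V_{j,t}.$$

**Lemma 3.** $\mathbb EV_j^2\le(7\eta Gn)^2.$

*Proof.* Fix $t$. Let $\Delta_i=g_{i,t}-g_{i,t}^{(j)}$ and $p_i=x_t+a_{i,t}-x_t^{(j)}-a_{i,t}^{(j)}$. By non-expansiveness of $\Pi$,
$$V_{j,t+1}^2\le V_{j,t}^2-2\eta\sum_i\langle\Delta_i,p_i\rangle+\eta^2\Big\|\sum_i\Delta_i\Big\|^2+\eta^2\sum_i\|\Delta_i\|^2.$$
For $i\ne j$, monotonicity gives $\langle\Delta_i,p_i\rangle\ge0$. For $i=j$, we have $|\langle\Delta_j,p_j\rangle|\le\sqrt2\,GI_{j,t}V_j$. The last two terms total at most $8\eta^2G^2N_t^2$. Summing from $V_{j,1}=0$ yields
$$V_j^2\le2\sqrt2\,\eta GM_jV_j+8\eta^2G^2\sum_tN_t^2.$$
The first term on the right is at most $V_j^2/2+4\eta^2G^2M_j^2$. Hence $V_j^2\le8\eta^2G^2M_j^2+16\eta^2G^2\sum_tN_t^2$, which has mean at most $48\eta^2G^2n^2$. ∎

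**Lemma 4.** $\mathbb E[\mathrm{Gap}(\bar x)-\mathrm{Opt}]\le7GD/\sqrt n+40\eta G^2n.$

*Proof.* The variables $\omega_i=(z_i,(I_{i,t})_t)$ are independent of each other and of the Gaussian noise. Let $\mathbb E_i$ integrate over $\omega_i$ alone, and let $\mathsf D_i=\mathrm{Id}-\mathbb E_i$. Put
$$h_i=\frac1n\sum_t\langle g_{i,t},x_t\rangle,\qquad k_i=\frac1n\sum_tg_{i,t}=-\frac{a_{i,T+1}}{\eta n},$$
so that $\mathrm{Opt}=\max_{u\in\mathcal X}\frac1n\sum_i(h_i-\langle k_i,u\rangle)$.

We have $\|a_{i,t}\|\le V_i$ and $\|x_t+a_{i,t}-x_t^{(i)}\|\le\sqrt2V_i$. Applying (2) at $x_t+a_{i,t}$ and then Lipschitz continuity gives
$$h_i-\langle k_i,u\rangle\ge\frac1n\sum_tI_{i,t}\,Q(x_t^{(i)},u;z_i)-\frac{3G}nM_iV_i.$$
The points $x_t^{(i)}$ do not depend on $\omega_i$. So $\mathbb E_i$ maps the first term on the right to $\frac1T\sum_tQ(x_t^{(i)},u)$. By Lipschitz continuity and convexity, this is at least $Q(\bar x,u)-\sqrt2GV_i$. Thus, simultaneously for all $u\in\mathcal X$,
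$$Q(\bar x,u)\le\mathbb E_ih_i-\langle\mathbb E_ik_i,u\rangle+\sqrt2GV_i+\frac{3G}n\mathbb E_i[M_iV_i].$$
Average over $i$, maximize over $u$ and take expectations. Since $\mathbb E\,\mathsf D_ih_i=0$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E[\mathrm{Gap}(\bar x)-\mathrm{Opt}]\le\frac Dn\,\mathbb E\Big\|\sum_i\mathsf D_ik_i\Big\|+28\sqrt2\,\eta G^2n.\tag{3}$$

The operators $\mathsf D_i$ are commuting orthogonal projections in $L^2$. Hence, for all $i,j$,
$$\mathbb E\langle\mathsf D_ik_i,\mathsf D_jk_j\rangle=\mathbb E\langle\mathsf D_jk_i,\mathsf D_ik_j\rangle\le\tfrac12\mathbb E\|\mathsf D_jk_i\|^2+\tfrac12\mathbb E\|\mathsf D_ik_j\|^2.$$
Moreover $\mathsf D_jk_i=\mathsf D_j(k_i-k_i^{(j)})$, because $k_i^{(j)}$ does not depend on $\omega_j$. Therefore
$$\mathbb E\Big\|\sum_i\mathsf D_ik_i\Big\|^2\le\sum_j\sum_i\mathbb E\|k_i-k_i^{(j)}\|^2\le\sum_j\frac{\mathbb EV_j^2}{\eta^2n^2}\le49nG^2.$$
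Substituting this into (3) proves the lemma. ∎

### B.3 Proof of Theorem 2

Add Lemmas 2 and 4. Our parameters satisfy
$$\frac{D^2}{\eta n^2}=GD\alpha,\qquad\eta G^2n=\frac{GD}{\alpha n}\le GD\alpha,\qquad\sigma\sqrt d\le c_0Gn\alpha.$$
The last bound gives $\eta d\sigma^2\le c_0^2GD\alpha$ and $D\sigma\sqrt d/n\le c_0GD\alpha$. Every term is thus $O(GD\alpha)$. The expected number of subgradients is $\sum_t\mathbb EN_t=n^2$. ∎

## C Proofs for the Bilinearly Coupled Setting in Section 3.2

We analyze the *unclipped run*, in which $\mathrm{clip}_R(y_t)$ is replaced by $y_t$. It coincides with Algorithm 2 whenever all $\|y_t\|\le R$, and we will show that this event is likely.

The points $x_t$ and $y_t$ are determined by $x_0,\theta_0,z_1,\dots,z_{t-1}$. Let $\bar g_t$ be the conditional mean of $g_t$ given these variables, and let $\bar J=\mathbb EJ(z)$.

### C.1 From Regret to the Gap

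The first lemma is the anytime argument of Cutkosky (2019), with a skew term and a penalty added.

**Lemma 5.** *For all $u\in\mathcal X$ and $0\le t\le n$,*
$$(t+1)\,Q(\Pi x_t,u)\le4G\|x_0-u\|+\sum_{s=1}^t\langle\bar g_s,y_s-u\rangle.$$

*Proof.* Under A2, $Q(x,u)=\mathbb E_z[\chi(x;z)-\chi(u;z)]+\langle\bar Ju,x\rangle$. This is convex and $2G$-Lipschitz in $x$. Hence $\Phi(x)=Q(x,u)+2G\rho(x)$ is convex, vanishes at $u$, and satisfies
$$Q(\Pi x,u)\le\Phi(x)\le4G\|x-u\|.$$
The vector $\bar g_s-\bar J(y_s-u)$ is a subgradient of $\Phi$ at $x_s$. Also $s(x_s-x_{s-1})+x_s-u=y_s-u$. Therefore
$$\begin{aligned}(s+1)\Phi(x_s)-s\Phi(x_{s-1})&=s\big(\Phi(x_s)-\Phi(x_{s-1})\big)+\Phi(x_s)-\Phi(u)\\&\le\langle\bar g_s-\bar J(y_s-u),y_s-u\rangle=\langle\bar g_s,y_s-u\rangle,\end{aligned}$$
where the last step uses skew-symmetry. Sum over $s$. ∎

### C.2 Estimation of the Noise Term

Let $r_t$ be the root vector of $\theta_t$. Set $e_{n+1}=e_n$ and $\zeta_t=\sum_{\nu\ne\mathrm{root}}e_{t+1}(\nu)\theta_{t,\nu}$. Then $y_{t+1}=r_t+\zeta_t$ for $t<n$. The non-root part of $e_{t+1}$ is a unit vector, so $(r_t,\zeta_t)$ consists of $2d$ orthonormal coordinates of $\theta_t$. Define
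$$\mathcal E=2\sigma^2\Big(d\log\big(20(n+1)\big)+\log\frac{3(n+1)}\beta\Big)=O\big(\sigma^2(d\log n+\Lambda)\big).$$

**Lemma 6.** *Fix any dataset. With probability at least $1-\beta/3$ over $(x_0,\theta_0)$, the unclipped run satisfies, for all $0\le t\le n$,*
$$\|x_0\|^2+\|\theta_0\|^2-\|\theta_t\|^2+\tfrac12\big(\|r_t\|^2+\|\zeta_t\|^2\big)\le\frac{\|x_t\|^2}{100}+\mathcal E.\tag{4}$$

*Proof.* Let $q_t=(t+1)x_t$ and $X_t=(q_t,\theta_t)$. Write $y(\theta)=\sum_\nu e_t(\nu)\theta_\nu$. Step $t$ applies two maps in turn:
$$(q,\theta)\mapsto\big(q+y(\theta),\,\theta\big),\qquad(q,\theta)\mapsto\big(q,\ \theta-\eta\,e_t\otimes(b_t(q)+J(z_t)y(\theta))\big).$$
Here $b_t(q)$ is the value of $\nabla\chi(\cdot;z_t)+2G\nabla\rho$ at $q/(t+1)$. It is a measurable function of $q$ alone.

For fixed $\theta$, the first map is a translation of $q$. For fixed $q$, the second map is affine in $\theta$. Its linear part acts as $\mathbf I-2\eta J(z_t)$ on $e_t\otimes\mathbb R^d$ and as the identity on the orthogonal complement. Its determinant is at least $1$, because the nonzero eigenvalues of $J(z_t)$ come in conjugate imaginary pairs. By Tonelli's theorem and induction, every probability density $\pi$ on the state space satisfies
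$$\int\pi\big(X_t(X_0)\big)\,dX_0\le1.$$
Equivalently, $\mathbb E[\pi(X_t)/\pi_0(X_0)]\le1$, where $\pi_0$ is the $\mathcal N(0,\sigma^2\mathbf I)$ density of $X_0$.

Let $M=10(n+1)$. Choose for $\pi$ the centered Gaussian density with variance $M^2\sigma^2$ on the $d$ coordinates of $q$, variance $2\sigma^2$ on the $2d$ coordinates defining $(r_t,\zeta_t)$, and variance $\sigma^2$ on their orthogonal complement. Then
$$2\sigma^2\log\frac{\pi(X_t)}{\pi_0(X_0)}=\|x_0\|^2+\|\theta_0\|^2-\|\theta_t\|^2+\frac{\|r_t\|^2+\|\zeta_t\|^2}2-\frac{\|q_t\|^2}{M^2}-2\sigma^2d\log(2M).$$
By Markov's inequality, the ratio $\pi(X_t)/\pi_0(X_0)$ exceeds $3(n+1)/\beta$ with probability at most $\beta/(3(n+1))$. A union bound over $t$ and the inequality $\|q_t\|/M\le\|x_t\|/10$ give (4). ∎

**Lemma 7.** *There is an absolute constant $C_0\ge1$ with the following property. If*
$$R\ge C_0\Big(D+\eta\Gamma\sqrt{n\Lambda}+\sigma\sqrt{d\log n+\Lambda}\Big),\tag{5}$$
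*then with probability at least $1-\beta$, Algorithm 2 satisfies $\mathrm{Gap}(\Pi x_n)\le R^2/(16\eta n)$.*

*Proof.* In the unclipped run, the vectors $\varepsilon_t=(\bar g_t-g_t)\mathbf 1\{\|y_t\|\le R\}$ are martingale differences of norm at most $2\Gamma$. The scalars $\langle\varepsilon_t,y_t\rangle$ are martingale differences bounded by $2\Gamma R$.

A Hilbert-space martingale that starts at zero and has $n$ increments bounded by $c$ stays within distance $c\sqrt{2n\Lambda}$ of zero with probability at least $1-2e^{-\Lambda}=1-\beta/3$ (Pinelis, 1994, Theorem 3.5). Apply this to both martingales and use $D\le R$. With probability at least $1-2\beta/3$,
$$\sum_{s\le t}\langle\varepsilon_s,y_s-u\rangle\le6\Gamma R\sqrt{n\Lambda}\qquad\text{for all }t\le n,\ u\in\mathcal X.\tag{6}$$
Work on the event where (4) and (6) both hold. At $t=0$, (4) gives $\|x_0\|^2\le2\mathcal E$ and $\|r_0\|^2\le2\mathcal E$. In particular, $\|x_0\|\le R$ when $C_0$ is large.

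Fix $0\le t\le n$ and suppose $\|y_s\|\le R$ for all $1\le s\le t$. This is vacuous for $t=0$. Then $\|x_t\|\le R$, since $x_t$ is the average of $x_0,y_1,\dots,y_t$. Also $\|g_s\|\le\Gamma$ and $\varepsilon_s=\bar g_s-g_s$ for $s\le t$.

The updates give $\|\theta_s\|^2=\|\theta_{s-1}\|^2-2\eta\langle g_s,y_s\rangle+2\eta^2\|g_s\|^2$ and $r_s=r_{s-1}-\eta g_s$. Summing,
$$2\eta\sum_{s\le t}\langle g_s,y_s-u\rangle=\|\theta_0\|^2-\|\theta_t\|^2+2\eta^2\sum_{s\le t}\|g_s\|^2+2\langle r_t-r_0,u\rangle.$$
For $u\in\mathcal X$, the last term is at most $\frac14\|r_t\|^2+\frac12\|r_0\|^2+6D^2$. By (4), it follows that
$$2\eta\sum_{s\le t}\langle g_s,y_s-u\rangle+\tfrac14\big(\|r_t\|^2+\|\zeta_t\|^2\big)\le\frac{R^2}{100}+2\mathcal E+6D^2+2\eta^2n\Gamma^2.$$
Combine this with (6), Lemma 5 and the bound $4G\|x_0-u\|\le8GR\le3\Gamma R$. Maximizing over $u$ gives
$$2\eta(t+1)\,\mathrm{Gap}(\Pi x_t)+\tfrac14\big(\|r_t\|^2+\|\zeta_t\|^2\big)\le\frac{R^2}{100}+2\mathcal E+6D^2+2\eta^2n\Gamma^2+18\eta\Gamma R\sqrt{n\Lambda}\le\frac{R^2}8.\tag{7}$$
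The last inequality follows from (5) when $C_0$ is large.

The gap is nonnegative. So for $t<n$, (7) implies $\|y_{t+1}\|^2\le2(\|r_t\|^2+\|\zeta_t\|^2)\le R^2$. By induction, all $\|y_t\|\le R$, and the unclipped run coincides with Algorithm 2. Finally, (7) at $t=n$ gives the claimed bound. ∎

### C.3 Proof of Theorem 3

*Part a).* The choices of $\eta$ and $\sigma$ give
$$\eta\Gamma\sqrt{n\Lambda}+\sigma\sqrt{d\log n+\Lambda}\le6\eta\Gamma n\alpha_\beta=D.$$
Hence (5) holds with $R=2C_0D$. Since $\Gamma\le(3+2C_0)G$, Lemma 7 shows that, with probability at least $1-\beta$,
$$\mathrm{Gap}(\Pi x_n)\le\frac{R^2}{16\eta n}=O(GD\alpha_\beta).$$
For $\beta=1/n$ we have $\Lambda=O(\log n)$, and the failure event adds at most $4GD/n$ to the expectation. This gives the bound on $\triangle^s$.

*Part b).* If $H=0$, then $\Gamma=3G$ and the algorithm does not depend on $R$. We may therefore apply Lemma 7 to the same run with different values of $R$ and $\beta$. Keep $\eta$ and $\sigma$ as chosen for $\beta=1/2$. For each $\Lambda'\ge\log12$, condition (5) holds with $\Lambda'$ in place of $\Lambda$ and with $R'=2C_0D\sqrt{\Lambda'/\log12}$. Thus, for an absolute constant $C$,
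$$\mathbb P\big[\mathrm{Gap}(\Pi x_n)>C\,GD\,\alpha_{1/2}\,\Lambda'\big]\le6e^{-\Lambda'}.$$
Integrating over $\Lambda'$ gives $\triangle^s=O(GD\alpha_{1/2})$, which is the stated bound. ∎
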